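# Exact minimax risks in outlier-robust estimation on the probability simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the $s$-sparse mean of a distribution on the probability simplex from $n$ observations, a fraction $\varepsilon$ of which are outliers. The minimax risks for the total-variation, Hellinger and $\mathbb L^2$ distances are known up to constant factors. At that precision the type of contamination plays no role and the sample mean is optimal. We determine the three risks up to a factor $1+o(1)$, under both Huber's and adversarial contamination, whenever $s\to\infty$, $s/n\to0$ and $\varepsilon\to0$. For instance, the total-variation risk is equivalent to $\mathbf E\max(\varepsilon,Z\sqrt{s/n})$, with $Z$ standard Gaussian, in the first model, and to $\varepsilon+\sqrt{s/(2\pi n)}$ in the second. The two models turn out to differ for all three distances. Under Huber's contamination, the sample mean is in general not minimax for the total-variation and $\mathbb L^2$ distances, whereas two explicit thresholding rules are. We also obtain total-variation confidence balls of asymptotically smallest radius.

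## 1. Introduction

Let $X_1,\dots,X_n$ be random points of the simplex $\Delta^{k-1}=\{v\in\mathbb R_+^k:\sum_jv_j=1\}$. Most of them come from a reference distribution $P$, and a fraction $\varepsilon$ are outliers. We wish to estimate the mean $\theta$ of $P$, which has at most $s\le k$ nonzero entries. The error is measured by one of the distances
$$
d_{\rm TV}(\hat\theta,\theta)=\tfrac12\|\hat\theta-\theta\|_1,\qquad d_{\rm H}(\hat\theta,\theta)=\|\hat\theta^{1/2}-\theta^{1/2}\|_2,\qquad d_{\mathbb L^2}(\hat\theta,\theta)=\|\hat\theta-\theta\|_2 .
$$
When $P$ is supported by the vertices $e_1,\dots,e_k$, this is the problem of learning a discrete distribution. One may think of a ballot box into which false ballots are inserted (Huber's contamination, HC), or in which ballots are replaced after inspection (adversarial contamination, AC).

Put $\sigma=(s/n)^{1/2}$. Bateni and Dalalyan (2020) proved that in both models the minimax risks satisfy
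$$
\mathfrak R_{\rm TV}\asymp\sigma+\varepsilon,\qquad \mathfrak R_{\rm H}\asymp\sigma+\varepsilon^{1/2},\qquad \mathfrak R_{\mathbb L^2}\asymp n^{-1/2}+\varepsilon, \tag{1}
$$
and that the sample mean $\bar X$ attains these rates. Their upper and lower bounds differ by unspecified constant factors, which leaves three questions open.

**Q1.** What are the exact risks, and how do noise and contamination combine in them?

**Q2.** Is an adversary more harmful than Huber's contamination?

**Q3.** Can the sample mean be improved when $\varepsilon$ is known?

We let $k,s,\varepsilon$ depend on $n\to\infty$, subject only to
$$
s\to\infty,\qquad s/n\to0,\qquad\varepsilon\to0. \tag{A}
$$
Our main result is that the minimax risks have the following equivalents, where $Z\sim\mathcal N(0,1)$.

| Distance | Huber's contamination | Adversarial contamination |
|---|---|---|
| TV | $\mathbf E\max(\varepsilon,\sigma Z)$ | $\varepsilon+\sigma/\sqrt{2\pi}$ |
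| $\mathbb L^2$ | $(1/n+\varepsilon^2)^{1/2}$ | $g(\varepsilon\sqrt n)/\sqrt n$ |
| H, if $n\varepsilon/s\to\infty$ | $\varepsilon^{1/2}$ | $(2\varepsilon)^{1/2}$ |
| H, if $n\varepsilon/s\to a<\infty$ and $k/s\to b$ | $\sigma\,h^{\rm HC}(a,b)^{1/2}$ | $\sigma\,h^{\rm AC}(a,b)^{1/2}$ |

Here $g$ is a supremum of Gaussian integrals, and $h^{\rm HC},h^{\rm AC}$ are the values of games involving a single Poisson variable.

The answers to Q2 and Q3 are both positive. The ratio between the two models reaches about $1.3$ in total variation and $\sqrt2$ for the other distances. In Huber's model, it pays to remove a mass $\varepsilon$ from $\bar X$ and then renormalize. The amount removed from coordinate $j$ should be proportional to $\bar X_j^{1/2}$ for the TV distance, and constant for the $\mathbb L^2$ distance.

Section 2 specifies the models and Section 3 discusses earlier work. The results are stated in Section 4, evaluated numerically in Section 5 and summarized in Section 6. All proofs are in the appendix.

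## 2. Models of contamination

### 2.1. Huber's contamination

The observations are iid with law $(1-\varepsilon)P+\varepsilon Q$, where $Q$ is any distribution on the simplex. We write $O$ for the random set of indices of the observations drawn from $Q$.

### 2.2. Adversarial contamination

Points $Y_1,\dots,Y_n$ are drawn independently from $P$. A possibly randomized adversary, who knows $P$ and these points, replaces at most $n\varepsilon$ of them by arbitrary points of the simplex.

### 2.3. Intermediate models

In the *oblivious* model, $O$ is a fixed set of size at most $n\varepsilon$, the inliers are iid from $P$, and the outliers are independent of the inliers. Requiring in addition that the outliers be mutually independent gives *parameter* contamination. Requiring that they be iid gives *Huber's deterministic* contamination.

### 2.4. Risks

For a model $\diamond$ and a distance $d_\square$, let $R^\diamond_\square(\hat\theta)$ be the supremum of $\mathbf E\,d_\square(\hat\theta,\theta)$ over all $P$ with $s$-sparse mean and all admissible contaminations. The minimax risk is $\mathfrak R^\diamond_\square=\inf_{\hat\theta}R^\diamond_\square(\hat\theta)$. As in Bateni and Dalalyan (2020, Theorem 2), estimators take values in $\Delta^{k-1}$. We write $x_n\sim y_n$ when $x_n/y_n\to1$.

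## 3. Prior work

The closest work is Bateni and Dalalyan (2020), from which we take the problem and the five models. Their upper bounds, in the order of (1), are $\sigma+2\varepsilon$, $\sigma+2\varepsilon^{1/2}$ and $n^{-1/2}+\sqrt2\varepsilon$. Their lower bounds combine the outlier-free rate with the modulus of continuity of Chen, Gao and Ren (2018), and so treat noise and contamination separately. The TV rate also appears in Acharya, Sun and Zhang (2021). We know of no earlier determination of the constants under contamination.

Without outliers, the TV risk on a fixed alphabet is equivalent to $\sqrt{(k-1)/(2\pi n)}$ (Kamath et al., 2015; Han, Jiao and Weissman, 2015). Like the latter paper, we use product priors and Poisson counts. Reducing a high-dimensional problem to a scalar game with moment constraints, as we do for the Hellinger distance, is the minimax Bayes method of Donoho and Johnstone (1994).

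Exact constants in robust estimation go back to Huber (1964). Rieder (1994) develops the theory of shrinking contamination and total-variation neighborhoods of fixed-dimensional parametric models. For distributions with bounded covariance, Gupta, Hopkins and Price (2023) get a sharp lower bound from a regular simplex of indistinguishable means, and a similar configuration is used in Appendix C.4. Differences between contamination models in testing problems are studied by Canonne et al. (2023) and by Vallinayagam, Pensia and Jog (2026).

## 4. Exact risks on the sparse simplex and confidence regions

### 4.1. The limiting quantities

Let $\varphi$ and $\Phi$ be the density and distribution function of $Z$, and let $\psi(t)=\mathbf E(Z-t)_+$. For the TV distance, define
$$
\omega^{\rm HC}=\mathbf E\max(\varepsilon,\sigma Z)=\mathbf E(\varepsilon+\sigma Z)_+=\varepsilon+\sigma\psi(\varepsilon/\sigma),\qquad \omega^{\rm AC}=\varepsilon+\frac{\sigma}{\sqrt{2\pi}} .
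$$

For the $\mathbb L^2$ distance, write $\operatorname{osc}(x)=\max_jx_j-\min_jx_j$ and, for $\lambda\ge0$,
$$
\Psi_\lambda(x)=\max_{i\ne j}\|x+\lambda(e_i-e_j)\|_2=\big(\|x\|_2^2+2\lambda\operatorname{osc}(x)+2\lambda^2\big)^{1/2}.
$$
With $W_\theta\sim\mathcal N(0,\operatorname{diag}(\theta)-\theta\theta^\top)$, set
$$
G(\theta,\lambda)=\mathbf E\Psi_\lambda(W_\theta),\qquad g(\lambda)=\sup_{r\ge2}\ \sup_{\theta\in\Delta^{r-1}}G(\theta,\lambda).
$$

For the Hellinger distance, call a *cell* a number $\mu\ge0$ together with a joint law of nonnegative integers $(N,M)$ such that $N\sim{\rm Poi}(\mu)$. These represent the count of one coordinate before and after contamination. All cells are of type AC. A cell is of type HC if $M-N$ is independent of $N$ and has law ${\rm Poi}(\gamma)$ for some $\gamma\ge0$.

For $a\in[0,\infty)$ and $b\in[1,\infty]$, let $\mathcal W^\diamond(a,b)$ be the set of finitely supported nonnegative measures $w$ on cells of type $\diamond$, with finite total mass $|w|\le b$, such that
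$$
w(\mu>0)\le1,\qquad\int\mathbf E(M-N)_+\,dw\le a,\qquad\int\mathbf E(N-M)_+\,dw\le a .
$$
Define
$$
F(f,w)=\int\mathbf E\big(f(M)-\sqrt\mu\big)^2dw,\qquad h^\diamond(a,b)=\inf_{f:\mathbb N\to\mathbb R_+}\ \sup_{w\in\mathcal W^\diamond(a,b)}F(f,w).
$$

> **Proposition 1.** The function $g$ is $\sqrt2$-Lipschitz, and $(1+2\lambda^2)^{1/2}\le g(\lambda)\le1+\sqrt2\lambda$. The functions $h^\diamond$ are upper semicontinuous, and
> $$
> a+\tfrac14\le h^{\rm HC}(a,b)\le a+1,\qquad h^{\rm HC}(a,b)+a\le h^{\rm AC}(a,b)\le(1+\sqrt{2a})^2 .
> $$
> *Proof in Appendix A.*

### 4.2. Upper bounds: thresholding and the sample mean

For $\nu\in\{0,1/2\}$, define
$$
\hat\theta^{(\nu)}_j=\frac{(\bar X_j-\hat\tau\bar X_j^{\nu})_+}{1-\varepsilon},\qquad j=1,\dots,k,
$$
where $\hat\tau\ge0$ is the number for which these entries sum to one. These estimators do not use $s$. The choice $\nu=1$ would give back $\bar X$.

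> **Theorem 1.** (i) For all $n$, all $s\le k$ and all $\varepsilon\in[0,1)$,
> $$
> R^{\rm HC}_{\rm TV}(\hat\theta^{(1/2)})\le\frac{\omega^{\rm HC}+(\sigma+\varepsilon)^2}{1-\varepsilon},\qquad R^{\rm AC}_{\rm TV}(\bar X)\le\omega^{\rm AC}+\sigma^2,
> $$
> $$
> R^{\rm HC}_{\mathbb L^2}(\hat\theta^{(0)})\le\frac{(1/n+\varepsilon^2)^{1/2}}{1-\varepsilon},\qquad R^{\rm HC}_{\rm H}(\bar X)\le\sqrt\varepsilon+\sigma+\varepsilon,\qquad R^{\rm AC}_{\rm H}(\bar X)\le\sqrt{2\varepsilon}+\sigma .
> $$
> (ii) Under (A), $R^{\rm AC}_{\mathbb L^2}(\bar X)\le(1+o(1))\,g(\varepsilon\sqrt n)/\sqrt n$.
>
> (iii) Under (A), if $n\varepsilon/s\to a<\infty$ and $k/s\to b\in[1,\infty]$, then $\mathfrak R^\diamond_{\rm H}\le(1+o(1))\,\sigma h^\diamond(a,b)^{1/2}$ for $\diamond\in\{{\rm HC},{\rm AC}\}$.
>
> *Proof in Appendix B.*

### 4.3. Lower bounds and the exact minimax risk

The next theorem, our main result, supplies matching lower bounds.

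> **Theorem 2.** Under (A),
> $$
> \mathfrak R^{\rm HC}_{\rm TV}\sim\mathbf E\max(\varepsilon,\sigma Z),\qquad\mathfrak R^{\rm AC}_{\rm TV}\sim\varepsilon+\frac\sigma{\sqrt{2\pi}},
> $$
> $$
> \mathfrak R^{\rm HC}_{\mathbb L^2}\sim\Big(\frac1n+\varepsilon^2\Big)^{1/2},\qquad\mathfrak R^{\rm AC}_{\mathbb L^2}\sim\frac{g(\varepsilon\sqrt n)}{\sqrt n}.
> $$
> If moreover $n\varepsilon/s\to a<\infty$ and $k/s\to b\in[1,\infty]$, then $\mathfrak R^\diamond_{\rm H}\sim\sigma h^\diamond(a,b)^{1/2}$ in both models. If instead $n\varepsilon/s\to\infty$, then $\mathfrak R^{\rm HC}_{\rm H}\sim\sqrt\varepsilon$ and $\mathfrak R^{\rm AC}_{\rm H}\sim\sqrt{2\varepsilon}$.
>
> For the TV and $\mathbb L^2$ distances, the three intermediate models have the same equivalents as HC.
>
> *Proof in Appendix C.*

Every sequence satisfying (A) has a subsequence in one of the two Hellinger regimes, so all relative sizes of the parameters are covered.

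Together with Proposition 1, the theorem answers Q2. The adversarial risk is asymptotically strictly larger when $\varepsilon\asymp\sigma$ for TV, when $\varepsilon\gtrsim n^{-1/2}$ for $\mathbb L^2$, and when $\varepsilon\gtrsim s/n$ for the Hellinger distance. To answer Q3, we compute the risk of the sample mean.

> **Proposition 2.** Let $t_*\approx0.612$ be the positive root of $\varphi(t)=2t(1-\Phi(t))$. Put $\zeta=\varepsilon/\sigma$ and $x_*=\min(1,t_*/\zeta)$. Under (A),
> $$
> R^{\rm HC}_{\rm TV}(\bar X)\sim\varepsilon+\sigma x_*\psi(\zeta x_*),\qquad R^{\rm HC}_{\mathbb L^2}(\bar X)\sim\big(\varepsilon^2+\max(1/n,\varepsilon^2)\big)^{1/2}.
> $$
> *Proof in Appendix A.*

Thus, in Huber's model, $\bar X$ fails to be asymptotically minimax for TV when $\varepsilon/\sigma$ has a finite limit larger than $t_*$. For $\mathbb L^2$ it fails when $\lim\varepsilon\sqrt n>1$, and it loses a factor $\sqrt2$ when $\varepsilon\sqrt n\to\infty$.

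### 4.4. Confidence regions

The TV bounds have counterparts in deviation. Here $s$ and $\varepsilon$ are known.

> **Theorem 3.** Let $\delta\in(0,1)$ and $t_\delta=(\log(1/\delta)/(2n))^{1/2}$. Each of the following holds with probability at least $1-\delta$:
> $$
> d_{\rm TV}(\hat\theta^{(1/2)},\theta)\le\frac{\omega^{\rm HC}+(\sigma+\varepsilon)^2+t_\delta}{1-\varepsilon}\quad\text{under HC},
> $$
> $$
> d_{\rm TV}(\bar X,\theta)\le\omega^{\rm AC}+\sigma^2+t_\delta\quad\text{under AC}.
> $$
> Under (A), these radii are equivalent to $\omega^\diamond$ if $\log(1/\delta)=o(s+n\varepsilon^2)$. Conversely, under (A) and for fixed $c<1$, a TV ball of radius $c\,\omega^\diamond$ around any estimator has worst-case coverage tending to zero.
>
> *Proof in Appendix D.*

For comparison, the radius in Bateni and Dalalyan (2020, Theorem 3) is $\sigma+2\varepsilon+2t_\delta$.

## 5. A numerical illustration

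The table evaluates the TV equivalents of Theorem 2 and Proposition 2 in units of $\sigma$. It involves no simulation. For $s=100$ and $n=10^6$ we have $\sigma=0.01$, so all entries can be read as percentages.

| $\varepsilon/\sigma$ | 0 | 0.5 | 0.75 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|---|
| HC, minimax | 0.399 | 0.698 | 0.881 | 1.083 | 1.529 | 2.008 |
| HC, sample mean | 0.399 | 0.698 | 0.885 | 1.101 | 1.567 | 2.051 |
| AC, minimax | 0.399 | 0.899 | 1.149 | 1.399 | 1.899 | 2.399 |
| Earlier upper bound | 1 | 2 | 2.5 | 3 | 4 | 5 |

The gap between the models is about 30% at $\varepsilon=0.75\sigma$. The gain of thresholding over the sample mean is only a few percent in total variation, but it is substantial in $\mathbb L^2$. For $n=10^4$ and $\varepsilon=0.05$, the two $\mathbb L^2$ equivalents are $0.051$ and $0.071$.

## 6. Summary and conclusion

Under (A), we have replaced the three minimax rates on the sparse simplex by asymptotic equivalents. At this precision, the nature of the outliers matters. For the TV and $\mathbb L^2$ distances, the sample mean is asymptotically minimax against an adversary, while thresholding improves on it in Huber's model.

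Some questions remain. We have no closed form for $g$ or $h^\diamond$, and the estimator behind Theorem 1(iii) uses a near-optimal rule of the Poisson game. The lower bounds do not cover bounded $s$, or non-vanishing $\varepsilon$ or $s/n$. We have not studied adaptation to unknown $\varepsilon$.

## Appendix A. Auxiliary lemmas and proofs of propositions

Asymptotic claims can be checked along subsequences, so we assume that the ratios involved converge in $[0,\infty]$. We set $\kappa=1-\varepsilon$ under HC and $\kappa=1$ under AC.

A *label* with law $p$ is a random vertex equal to $e_j$ with probability $p_j$. When the observed labels are exchangeable given the parameters, an estimator can be viewed as a function of their counts and of an independent uniform permutation.

Under HC, put $V=n^{-1}\sum_{i\notin O}X_i$ and $u=(1-\varepsilon)\theta$. Then
$$
V\le\bar X,\quad\mathbf EV=u,\quad V\text{ is a sum of at most $n$ independent nonnegative vectors of mass}\le1/n. \tag{2}
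$$

**Lemma 1.** *Let $S$ be a finite sum of independent variables in $[0,1/n]$, with mean $m$ and variance $v$. Then $v\le m/n$ and $\mathbf E(\sqrt S-\sqrt m)^2\le1/n$. Moreover, $|\mathbf Ef(S-m)-\mathbf Ef(\sqrt vZ)|\le1/n$ for every 1-Lipschitz $f$.*

*Proof.* Each summand satisfies $x^2\le x/n$, and $(\sqrt S-\sqrt m)^2\le(S-m)^2/m$ if $m>0$. This gives the first two claims. Goldstein (2010) proves that, for independent centered $\xi_i$ of total variance $v>0$, the 1-Wasserstein distance between $\sum\xi_i$ and $\sqrt vZ$ is at most $\sum\mathbf E|\xi_i|^3/v$. Here $|\xi_i|\le1/n$, which gives the last claim. ∎

The next lemma is a variant of a standard comparison (Mitzenmacher and Upfal, 2017, Chapter 5).

**Lemma 2.** *Let $(N_1,\dots,N_{r+1})$ be multinomial with parameters $n$ and $p$, where $p_{r+1}\ge\eta$. The mass function of $(N_1,\dots,N_r)$ is at most $C\eta^{-1/2}$ times that of independent ${\rm Poi}(np_j)$ variables, with $C$ universal.*

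*Proof.* Conditioning $r+1$ independent Poisson variables on their sum shows that the ratio is at most $\max_m\mathbf P({\rm Poi}(np_{r+1})=m)/\mathbf P({\rm Poi}(n)=n)$. Apply Stirling's formula. ∎

For fixed $\eta$, an event of vanishing probability in the Poisson model therefore has vanishing probability in the multinomial model. This remains true if the parameters are random and further variables are generated from the parameters and the counts.

**Lemma 3.** *Let $\ell:\mathbb R^d\to\mathbb R_+$ be continuous and tend to infinity at infinity. If $\xi_n\to\xi$ in law and $K_n\to\infty$, then*
$$
\liminf_n\inf_y\mathbf E[\ell(y-\xi_n)\wedge K_n]\ge\inf_y\mathbf E\ell(y-\xi).
$$

*Proof.* Take near-minimizers $y_n$, and a subsequence along which they converge or tend to infinity. Apply Skorokhod's representation and Fatou's lemma. ∎

**Lemma 4.** *If $d_{\rm TV}(p,\theta)\le(1-\eta)\varepsilon$, an adversary can turn $n$ iid labels with law $\theta$ into iid labels with law $p$, except on an event of probability at most $1/(\eta^2n\varepsilon)$.*

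*Proof.* Apply a maximal coupling to each label, and do nothing if more than $n\varepsilon$ changes are needed. The number of changes is binomial with mean at most $(1-\eta)n\varepsilon$. Chebyshev's inequality gives the bound. ∎

### Proof of Proposition 1

The function $\Psi_\lambda$ is $\sqrt2$-Lipschitz in $\lambda$, and $\mathbf E\|W_\theta\|_2\le1$. For $\theta$ uniform on $r$ points, $\|W_\theta\|_2^2$ has the law of $\chi^2_{r-1}/r$, which tends to one. The claims on $g$ follow.

*Upper bounds on $h^\diamond$.* Take $f(m)=\sqrt m$, and note that $\mathbf E(\sqrt N-\sqrt\mu)^2\le\mathbf 1(\mu>0)$. In a cell of type HC we have $M\ge N$, so expanding the square gives
$$
\mathbf E(\sqrt M-\sqrt\mu)^2\le\gamma+\mathbf E(\sqrt N-\sqrt\mu)^2 .
$$
For AC, use $(\sqrt M-\sqrt N)^2\le|M-N|$ and Minkowski's inequality.

*Lower bounds.* At $a=0$ the two games coincide, with value $h(0,b)$. The Fisher information of ${\rm Poi}(\mu)$ about $\sqrt\mu$ is $4$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk under a smooth compactly supported prior on $(0,\infty)$ with information $I$ is at least $1/(4+I)$. Dilating the prior gives $h(0,b)\ge1/4$.

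Let $f$ have finite worst-case risk in the HC game. Then $C^2=\sup_\gamma\mathbf E(f({\rm Poi}(\gamma))-\sqrt\gamma)^2$ is finite. Given $w_0\in\mathcal W(0,b)$, add to $(1-\eta)w_0$ a mass $a/\gamma$ at the cell with $\mu=0$ and $M\sim{\rm Poi}(\gamma)$. For large $\gamma$ the resulting measure $w$ is in $\mathcal W^{\rm HC}(a,b)$, and
$$
F(f,w)\ge(1-\eta)F(f,w_0)+a(\sqrt\gamma-C)^2/\gamma .
$$
Letting $\gamma\to\infty$ and $\eta\to0$ yields $h^{\rm HC}(a,b)\ge h(0,b)+a$.

Similarly, given $w_0\in\mathcal W^{\rm HC}(a,b)$, add to $(1-\eta)w_0$ a mass $a/\mu$ at the cell with large $\mu$ and $M=0$. The result is in $\mathcal W^{\rm AC}(a,b)$, and the new cell contributes $a(f(0)-\sqrt\mu)^2/\mu\to a$. Hence $h^{\rm AC}\ge h^{\rm HC}+a$.

*Semicontinuity.* The function $h^\diamond$ is nondecreasing in both arguments. For $t>1$ we have $\mathcal W^\diamond(ta,tb)\subset t\,\mathcal W^\diamond(a,b)$, so $h^\diamond(ta,tb)\le t\,h^\diamond(a,b)$. This settles the case $a>0$, and reduces the case $a=0$ to showing that $\limsup_{a\to0}h^{\rm AC}(a,b)\le h(0,b)$.

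Let $H=\sup_{w\in\mathcal W(0,b)}F(f,w)$ be finite, and define
$$
\tilde f(m)=(1-\eta)^{-1/2}\,\mathbf Ef({\rm Bin}(m,1-\eta)).
$$
By Poisson thinning and Jensen's inequality, $F(\tilde f,\cdot)\le H/(1-\eta)$ on $\mathcal W(0,b)$. By Jensen's inequality and Lemma 2 with $r=1$,
$$
(1-\eta)(\tilde f(m)-\sqrt m)^2\le C\eta^{-1/2}H\quad\text{for all }m.
$$
Hence $(\tilde f(m)-\tilde f(m'))^2\le C'|m-m'|$ for some $C'=C'(\eta,H)$. Minkowski's inequality now gives
$$
h^{\rm AC}(a,b)^{1/2}\le(H/(1-\eta))^{1/2}+(2C'a)^{1/2}.
$$
Let $a\to0$, then $\eta\to0$, and optimize over $f$. ∎

### Proof of Proposition 2

*Total variation.* By (2), $d_{\rm TV}(\bar X,\theta)\le\sum_j(\varepsilon\theta_j+u_j-V_j)_+$. Put $y_j=s\theta_j$. Since $\mathbf E(x+vZ)_+$ is nondecreasing in $v\ge0$, Lemma 1 bounds the expectation by
$$
\varepsilon+\frac\sigma s\sum_j\sqrt{y_j}\,\psi(\zeta\sqrt{y_j})+\sigma^2 .
$$
Let $\chi(y)=\sqrt y\,\psi(\sqrt y)$. Then $\chi'(t^2)=\varphi(t)/(2t)-(1-\Phi(t))$, and the derivative of this expression in $t$ is $\varphi(t)(1-t^{-2})/2$. So $\chi'$ decreases from $+\infty$ on $(0,1]$ and increases to $0$ on $[1,\infty)$. It follows that $t_*$ is unique, that $t_*<1$, and that $\chi(y\wedge t_*^2)$ is a concave majorant of $\chi$. Jensen's inequality bounds the middle term above by $\sigma x_*\psi(\zeta x_*)$, the case $\zeta=0$ following by continuity.

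Conversely, take labels with $\theta_j=x_*^2/s$ for $j\le s-2$, put the remaining mass on coordinate $s-1$, and let $Q$ be the point mass at $e_s$. Then $d_{\rm TV}(\bar X,\theta)=\sum_{j<s}(\theta_j-V_j)_+$. The last term has mean at least $\varepsilon\theta_{s-1}$. For the other terms, $\operatorname{Var}V_j\sim x_*^2/(sn)$. Lemma 1 shows that the risk is at least $\varepsilon+\sigma x_*\psi(\zeta x_*)-o(\sigma)$.

*The $\mathbb L^2$ distance.* Let $t=\|\theta\|_2^2\in[0,1]$. The bias-variance decomposition gives
$$
\mathbf E\|\bar X-\theta\|_2^2\le\frac{1-(1-\varepsilon)^2t}n+\varepsilon^2(1+t)\le\max\Big(\frac1n+\varepsilon^2,\ \frac{2\varepsilon}n+2\varepsilon^2\Big).
$$
The lower bound follows from Theorem 2, whose proof does not use this proposition, and from taking for $P$ and $Q$ the point masses at $e_1$ and $e_2$. The latter choice has risk $\sqrt2\varepsilon$. ∎

## Appendix B. Upper bounds: proof of Theorem 1

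### B.1. Part (i)

*Total variation under HC.* Put $\rho_\tau(x)=\min(x,\tau\sqrt x)$ and $S_\tau(x)=x-\rho_\tau(x)$. Both are nondecreasing in $x$, and
$$
\tau\sqrt x-\tau^2/4\le\rho_\tau(x)\le\tau\sqrt x. \tag{3}
$$
Sums below run over the support of $\theta$. The definition of $\hat\tau$ and $V\le\bar X$ give $\sum_j\rho_{\hat\tau}(V_j)\le\varepsilon$.

We compare $\hat\tau$ with the deterministic value $\tau=\varepsilon/\sqrt s$. The differences $\rho_{\hat\tau}(V_j)-\rho_\tau(V_j)$ all have the same sign. Therefore
$$
\begin{aligned}
(1-\varepsilon)\,d_{\rm TV}(\hat\theta^{(1/2)},\theta)&=\sum_j\big(u_j-S_{\hat\tau}(\bar X_j)\big)_+\le\sum_j\big(u_j-V_j+\rho_{\hat\tau}(V_j)\big)_+\\
&\le\sum_j\big(u_j-S_\tau(V_j)\big)_++\Big(\varepsilon-\sum_j\rho_\tau(V_j)\Big)_+=:\Gamma(V).
\end{aligned} \tag{4}
$$

Let $A=s^{-1/2}\sum_j\sqrt{u_j}\le1$ and $D=\tau\sum_j|\sqrt{V_j}-\sqrt{u_j}|$. Lemma 1 gives $\mathbf ED\le\varepsilon\sigma$. By (3) and Lemma 1, the first term of $\Gamma(V)$ has mean at most
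$$
\sum_j\mathbf E\big(\tau\sqrt{u_j}+\sqrt{u_j/n}\,Z\big)_++\sigma^2+\mathbf ED\le A\,\omega^{\rm HC}+\sigma^2+\varepsilon\sigma .
$$
By (3), the second term is at most $(1-A)\varepsilon+D+\varepsilon^2/4$. Since $\varepsilon\le\omega^{\rm HC}$, we conclude that
$$
\mathbf E\Gamma(V)\le\omega^{\rm HC}+(\sigma+\varepsilon)^2. \tag{5}
$$

*Total variation under AC.* We have $d_{\rm TV}(\bar X,\theta)\le\varepsilon+d_{\rm TV}(\bar Y,\theta)$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$
\mathbf E\,d_{\rm TV}(\bar Y,\theta)=\sum_j\mathbf E(\theta_j-\bar Y_j)_+\le\frac\sigma{\sqrt{2\pi}}+\sigma^2. \tag{6}
$$

*The $\mathbb L^2$ distance under HC.* The estimator $\hat\theta^{(0)}$ is the Euclidean projection of $\bar X/(1-\varepsilon)$ onto the simplex, so $(1-\varepsilon)\|\hat\theta^{(0)}-\theta\|_2\le\|\bar X-u\|_2$. If $q$ is the mean of $Q$, then $\mathbf E\|\bar X-u\|_2^2\le1/n+\varepsilon^2\|q\|_2^2\le1/n+\varepsilon^2$.

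*The Hellinger distance.* We use $\|\sqrt x-\sqrt y\|_2^2\le\|x-y\|_1$ and Lemma 1. Under HC, the successive distances between $\sqrt{\bar X}$, $\sqrt V$, $\sqrt u$ and $\sqrt\theta$ have means at most $\sqrt\varepsilon$, $\sigma$ and $\varepsilon$. Under AC, those between $\sqrt{\bar X}$, $\sqrt{\bar Y}$ and $\sqrt\theta$ have means at most $\sqrt{2\varepsilon}$ and $\sigma$. ∎

### B.2. Part (ii)

Let $W=\sqrt n(\bar Y-\theta)$. Since $\bar X-\bar Y$ lies in $\varepsilon\operatorname{conv}\{e_i-e_j:i\ne j\}$, we have $\sqrt n\|\bar X-\theta\|_2\le\Psi_{\varepsilon\sqrt n}(W)$. The mean of the right side is at most $1+\sqrt{2n}\,\varepsilon$, which suffices if $\varepsilon\sqrt n\to\infty$.

Suppose that $\varepsilon\sqrt n\to\lambda<\infty$. As $\Psi_\lambda$ is convex, replacing each $Y_i$ by a label with conditional mean $Y_i$ can only increase $\mathbf E\Psi_\lambda(W)$. It is thus enough to show that $\mathbf E\Psi_\lambda(W)-G(\theta,\lambda)\to0$ for labels, along any sequence $\theta=\theta_n$.

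Order the entries of $\theta$ decreasingly and fix $m$, so that $\theta_j\le1/m$ for $j>m$. Let $\Sigma$ be the covariance matrix of $W_{>m}=(W_j)_{j>m}$, and let $v=\operatorname{tr}\Sigma\le1$. Then $\|\Sigma\|_{\rm op}\le1/m$. A centered label has squared norm at most $2$, so expanding the sums of independent terms gives
$$
\operatorname{Var}\|W_{>m}\|_2^2\le\frac1n+2\operatorname{tr}\Sigma^2\le\frac1n+\frac2m,\qquad\sum_{j>m}\mathbf EW_j^4\le\sum_{j>m}\Big(\frac{\theta_j}n+3\theta_j^2\Big)\le\frac1n+\frac3m .
$$
The same bounds hold for $W_\theta$. Define
$$
\tilde\Psi(x)=\big(\|x_{\le m}\|_2^2+v+2\lambda\operatorname{osc}(x_1,\dots,x_m,0)+2\lambda^2\big)^{1/2}.
$$
If the entries of $x$ sum to zero, then
$$
|\Psi_\lambda(x)-\tilde\Psi(x)|^2\le\big|\|x_{>m}\|_2^2-v\big|+4\lambda\max_{j>m}|x_j| .
$$
Replacing $\Psi_\lambda$ by $\tilde\Psi$ therefore changes both expectations by $O((1/n+1/m)^{1/8})$.

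Along a subsequence, $(\theta_1,\dots,\theta_m,v)$ converges. Lindeberg's theorem in $\mathbb R^m$ and the boundedness of second moments give $\mathbf E\tilde\Psi(W)-\mathbf E\tilde\Psi(W_\theta)\to0$. It remains to let $m\to\infty$. ∎

### B.3. Part (iii)

Using independent uniform variables, convert each $X_i$ into a label with conditional mean $X_i$. Under AC, use the same uniform variable for $Y_i$, so that the two sequences of labels differ in at most $n\varepsilon$ places. For the analysis, prolong the sequences beyond $n$ by iid labels, drawn from the mixture under HC and left uncorrupted under AC.

Let $T\sim{\rm Poi}(n')$ be independent of everything else, with $n'=n-n^{2/3}$, so that $\mathbf P(T\le n)\to1$. Among the first $T$ labels, let $M_j$ be the observed count of $e_j$. Let $N_j$ be its count among the inliers (HC) or before corruption (AC). Then $(N_j,M_j)$ defines a cell of type $\diamond$ with $\mu_j=\kappa n'\theta_j$. The measure $w$ giving mass $1/s$ to each of these $k$ cells belongs to $\mathcal W^\diamond(n\varepsilon/s,k/s)$.

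Choose $f$ within $1/n$ of the infimum defining $h^\diamond(n\varepsilon/s,k/s)$, and put
$$
v_j=(\kappa n')^{-1/2}\,\mathbf E[f(M_j)\mid X_1,\dots,X_n,\ T\le n].
$$
This is a function of the data, obtained by averaging over the auxiliary randomness. Let $x=\|v-\sqrt\theta\|_2$. By Jensen's inequality and Proposition 1,
$$
\mathbf Ex^2\le\frac{sF(f,w)}{\kappa n'\,\mathbf P(T\le n)}\le(1+o(1))\,\sigma^2h^\diamond(a,b).
$$

Set $\hat\theta_j=v_j^2/\|v\|_2^2$, with $\hat\theta$ arbitrary if $v=0$. We always have $d_{\rm H}(\hat\theta,\theta)\le2x$. If $x\le1/2$, the identity
$$
x^2=(\|v\|_2-1)^2+\|v\|_2\,d_{\rm H}^2(\hat\theta,\theta)
$$
gives $d_{\rm H}(\hat\theta,\theta)\le x(1-x)^{-1/2}\le x+x^2$. Hence $d_{\rm H}(\hat\theta,\theta)\le x+2x^2$ in all cases. Taking expectations proves the claim. ∎

## Appendix C. Lower bounds: proof of Theorem 2

All distributions in the HC and AC constructions are supported by the vertices. Iid labels with law $p$ are admissible under HC for the parameter $\theta$ as soon as $p\ge(1-\varepsilon)\theta$.

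### C.1. Total variation

We prove a stronger claim: for every $c<1$ and every sequence of estimators,
$$
\sup\mathbf P\big(d_{\rm TV}(\hat\theta,\theta)>c\,\omega^\diamond\big)\to1, \tag{7}
$$
where the supremum is over the model. Assume that $\sigma/(\sigma+\varepsilon)\to\alpha$ and $\varepsilon/(\sigma+\varepsilon)\to\beta$. Fix $\eta\in(0,1/4)$ and $z\in\mathbb R$, and put $r=s-1$.

*The prior.* Draw $rp_1,\dots,rp_r$ independently and uniformly from $[1-2\eta,1-\eta]$, and set $p_s=1-\sum_{j\le r}p_j\ge\eta$. The observations are iid labels with law $p$.

Independently, draw iid copies $B_1,\dots,B_r$ of a variable $B$ with $\mathbf P(B=1)=\eta$. Under AC we also take $\mathbf P(B=-1)=\eta$. In both models the remaining probability is at $B=0$. Let $d=(1-\eta)\varepsilon/(\eta r)$ if $\beta>0$, and $d=0$ otherwise. Define
$$
\theta_j=(p_j-dB_j)/\kappa\quad(j\le r),\qquad\theta_s=1-\sum_{j\le r}\theta_j .
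$$

With probability tending to one, both $d\sum_j(B_j)_+$ and $d\sum_j(B_j)_-$ are at most $(1-\eta/2)\varepsilon$. On this event, for large $n$, $\theta$ is an $s$-sparse probability vector. Under HC it satisfies $p\ge(1-\varepsilon)\theta$. Under AC, either $\theta=p$, or $n\varepsilon\to\infty$ and Lemma 4 applies. So the experiment is admissible outside an event of vanishing probability.

*An asymmetric loss.* Take $Z$ independent of $B$, and define
$$
A=\{B=1\}\cup\{B=0,\ Z\le-z\},\qquad\ell(x)=(1-\mathbf P(A))\,x_++\mathbf P(A)\,x_- .
$$
Since $\hat\theta$ and $\theta$ have the same total mass, $d_{\rm TV}(\hat\theta,\theta)=\sum_{j\le k}\ell(\hat\theta_j-\theta_j)$. As $\kappa\le1$, this gives
$$
\frac{d_{\rm TV}(\hat\theta,\theta)}{\sigma+\varepsilon}\ge\frac1r\sum_{j\le r}\ell(y_j-\xi_j)\wedge r^{1/4}, \tag{8}
$$
where, with $N_j$ the observed counts,
$$
y_j=\frac{r(\kappa\hat\theta_j-N_j/n)}{\sigma+\varepsilon},\qquad\xi_j=\frac{r(p_j-dB_j-N_j/n)}{\sigma+\varepsilon}.
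$$

*The posterior.* By Lemma 2, we may bound the right side of (8) in probability assuming that the $N_j$ are conditionally independent ${\rm Poi}(np_j)$. The estimator is defined arbitrarily if $\sum N_j>n$.

Given the counts and the auxiliary permutation, the $y_j$ are fixed and the $\xi_j$ are independent. The variable $np_j$ has the ${\rm Gamma}(N_j+1,1)$ law conditioned on the prior interval, and is independent of $B_j$. Let $I=[1-2\eta+\eta^2,1-\eta-\eta^2]$. Since $n/r\to\infty$, along any sequence with $rN_j/n\to x\in I$ the posterior law of $\xi_j$ converges to that of
$$
\xi=\alpha\sqrt x\,Z-(1-\eta)\beta B/\eta .
$$

We have $\ell(t)\ge(\mathbf 1_A-\mathbf P(A))\,t$ for all $t$. Hence, for every $y$,
$$
\mathbf E\ell(y-\xi)\ge-\operatorname{Cov}(\mathbf 1_A,\xi)=\alpha\sqrt x\,\mathbf P(B=0)\,\varphi(z)+\frac{(1-\eta)\beta}\eta\operatorname{Cov}(\mathbf 1_A,B).
$$
The last covariance equals $\eta(1-\eta)\Phi(z)$ under HC and $\eta$ under AC. So $\mathbf E\ell(y-\xi)\ge(1-2\eta)^2L^\diamond(z)$, where
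$$
L^{\rm HC}(z)=\alpha\varphi(z)+\beta\Phi(z),\qquad L^{\rm AC}(z)=\alpha\varphi(z)+\beta .
$$

*Conclusion.* By Lemma 3 and compactness of $I$, the terms of (8) with $rN_j/n\in I$ have conditional mean at least $(1-2\eta)^2L^\diamond(z)-o(1)$, uniformly. The proportion of such indices tends to $1-2\eta$ in probability. The conditional variance of the average in (8) is at most $r^{-1/2}$. The average is therefore at least $(1-2\eta)^3L^\diamond(z)-o_{\mathbf P}(1)$.

Finally, $L^{\rm HC}(z)=\mathbf E[\beta\mathbf 1(Z\le z)+\alpha Z\mathbf 1(Z>z)]$ has supremum $\mathbf E\max(\beta,\alpha Z)$, and $L^{\rm AC}(0)=\beta+\alpha/\sqrt{2\pi}$. These are the limits of $\omega^\diamond/(\sigma+\varepsilon)$. Taking $z$ nearly optimal and $\eta$ small proves (7).

### C.2. The $\mathbb L^2$ distance

The following lemma adapts the classical flat-prior argument to an adversary who amplifies the noise.

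**Lemma 5.** *Fix $r\ge2$, and let $\theta$ be uniform on a closed ball $\mathcal B$ in the relative interior of $\Delta^{r-1}$. Let the clean data be iid labels with law $\theta$, and suppose that $\varepsilon\sqrt n\to\lambda<\infty$. There is an adversary for which all $\mathbb R^r$-valued estimators $y$ satisfy*
$$
\liminf\sqrt n\,\mathbf E\|y-\theta\|_2\ge\min_{\mathcal B}G(\cdot,\lambda).
$$

*Proof.* Let $N$ be the vector of clean counts, $W=(N-n\theta)/\sqrt n$ and $m=\lfloor n\varepsilon\rfloor$. Let $C_{ij}$ be the cone of vectors with unique largest entry at $i$ and unique smallest entry at $j$. Almost surely $W$ lies in exactly one $C_{ij}$. If $N_j\ge m$, the adversary changes $m$ uniformly chosen labels $e_j$ into $e_i$. Otherwise it does nothing. The output is exchangeable, and we call its count vector $M$.

Consider values of $M$ with $M/n\to\theta'$, an interior point of $\mathcal B$. For large $n$, their possible preimages are the vectors $N^{ij}=M-m(e_i-e_j)$. As a function of $\theta$, the multinomial probability of $N$ is the ${\rm Dirichlet}(N+\mathbf 1)$ density times $n!/(n+r-1)!$. This factor does not depend on $N$. The posterior density of $\theta$ is thus proportional to
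$$
\mathbf 1_{\mathcal B}(\theta)\sum_{i\ne j}{\rm Dir}_{N^{ij}+\mathbf 1}(\theta)\,\mathbf 1\{N^{ij}-n\theta\in C_{ij}\}.
$$

Under the $(i,j)$-th Dirichlet law, $(N^{ij}-n\theta)/\sqrt n$ converges in law to $W_{\theta'}$, and $\theta\in\mathcal B$ with probability tending to one. The entries of $W_{\theta'}$ are almost surely distinct. Hence the posterior law of $(M-n\theta)/\sqrt n$ converges to that of
$$
\xi=W_{\theta'}+\lambda\sum_{i\ne j}(e_i-e_j)\mathbf 1\{W_{\theta'}\in C_{ij}\}.
$$
This vector is symmetric, and $\|\xi\|_2=\Psi_\lambda(W_{\theta'})$. By convexity, $\inf_y\mathbf E\|y-\xi\|_2=G(\theta',\lambda)$.

By Lemma 3, the rescaled posterior risk is at least $\min_{\mathcal B}G(\cdot,\lambda)-o(1)$, uniformly for $M/n$ in a compact subset of the interior of $\mathcal B$. Since $M/n-\theta\to0$ in probability, such subsets carry probability arbitrarily close to one. ∎

*Adversarial contamination.* The function $G$ is continuous in $\theta$, so $g(\lambda)$ is the supremum of $\min_{\mathcal B}G(\cdot,\lambda)$ over all $r$ and $\mathcal B$. As $s\to\infty$, Lemma 5 gives the lower bound when $\varepsilon\sqrt n$ is bounded. The remaining case is treated in C.4.

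*Huber's contamination.* Draw $p$ uniformly from a small ball $\mathcal B$ around the center of $\Delta^{r-1}$, and let the data be iid labels with law $p$. Draw $J$ uniformly from $\{1,\dots,r\}$, independently, and set $\theta=(p-\varepsilon e_J)/(1-\varepsilon)$. This is admissible for large $n$.

Put $x=(1-\varepsilon)\hat\theta_{\le r}-p$, which is independent of $J$, and $U=(\|x\|_2^2+\varepsilon^2)^{1/2}$. Using $2\varepsilon\|x\|_2\le U^2$ and $\sqrt{1-t}\ge1-t$ on $[0,1]$, we get
$$
\|\hat\theta-\theta\|_2\ge\|x+\varepsilon e_J\|_2\ge U-2\varepsilon|x_J|/U .
$$
The average of $|x_J|$ over $J$ is at most $\|x\|_2/\sqrt r$. By Jensen's inequality, the risk is therefore at least
$$
(1-r^{-1/2})\,\mathbf EU\ge(1-r^{-1/2})\big((\mathbf E\|x\|_2)^2+\varepsilon^2\big)^{1/2}.
$$
Lemma 5 without contamination gives $\liminf\sqrt n\,\mathbf E\|x\|_2\ge\min_{\mathcal B}G(\cdot,0)$. This is arbitrarily close to one when $r$ is large and $\mathcal B$ is small.

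### C.3. The Hellinger distance when $n\varepsilon/s\to a<\infty$

*A nearly least favorable measure.* Fix $0<t<h^\diamond(a,b)$. We first find $w\in\mathcal W^\diamond(a,b)$ such that
$$
F(f,w)\ge t\quad\text{for every bounded }f\ge0. \tag{9}
$$
Each $F(\cdot,w)$ is lower semicontinuous on the compact space $[0,\infty]^{\mathbb N}$. The open sets $\{F(\cdot,w)>t\}$ cover this space: for finite $f$ this is the definition of $h^\diamond$, and otherwise one can use the cell with $\mu=1$ and $M=N$. Extract a finite subcover, indexed by $w_1,\dots,w_d$.

The set of vectors dominating $(F(f,w_i))_{i\le d}$ for some bounded $f$ is convex and does not meet $(-\infty,t)^d$. A separating hyperplane gives a probability vector $(\alpha_i)$ such that $w=\sum_i\alpha_iw_i$ satisfies (9).

*The prior.* Fix $\eta\in(0,1)$ and put $r=\lfloor(1-\eta)|w|s\rfloor$. For large $n$ we have $r+1\le k$. Draw $r$ cells independently from $w/|w|$. Set $\theta_j=\mu_j/(\kappa n)$ for $j\le r$, and give the remaining mass to coordinate $r+1$. This mass tends to one, because $w$ has finite support and $s/n\to0$.

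Under HC, the data are iid labels with $p_j=(\mu_j+\gamma_j)/n$ for $j\le r$ and the remaining mass at $r+1$. We call their counts $M_j$.

Under AC, let $N_j$ be the clean counts. The adversary draws each $M_j$, independently, from its conditional law given $N_j$ in the $j$-th cell. If $\sum_{j\le r} M_j\le n$, the counts $(M_1,\dots,M_r,n-\sum_{j\le r} M_j)$ can be reached with
$$
\max\Big\{\sum_{j\le r}(M_j-N_j)_+,\ \sum_{j\le r}(N_j-M_j)_+\Big\} \tag{10}
$$
changes. If this number is at most $n\varepsilon$, the adversary outputs a uniformly chosen closest sequence with these counts. Given the cells, $N$ and $M$, this output is uniformly arranged. In all other cases the adversary does nothing.

By Lemma 2, statements of probability tending to one can be checked in the model where the counts are generated independently from the cells. There, the law of large numbers shows that, with probability tending to one:

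- at most $s-1$ of the $\mu_j$ are positive;
- under HC, $\sum_j\gamma_j\le n\varepsilon$, so that $p\ge(1-\varepsilon)\theta$;
- under AC, $\sum_jM_j\le n$ and (10) is at most $n\varepsilon$.

When $a=0$ the budget conditions hold trivially, since the cells are uncontaminated. Thus the construction is admissible with probability tending to one.

*The loss.* Let $y_j$ be $(\kappa n\hat\theta_j)^{1/2}$, truncated at the largest value of $\sqrt\mu$ in the support of $w$. Then
$$
n\,d_{\rm H}^2(\hat\theta,\theta)\ge\sum_{j\le r}(y_j-\sqrt{\mu_j})^2 .
$$
In the independent model, given $M$ and the auxiliary permutation, the summands are independent and uniformly bounded. Their conditional means are at least $\operatorname{Var}(\sqrt{\mu_j}\mid M_j)$. These variances are iid, and their expectation is at least $t/|w|$ by (9) applied to the posterior mean.

By Chebyshev's inequality, the sum is at least $(1-\eta)ts-o_{\mathbf P}(s)$. Hence $\liminf\mathfrak R^\diamond_{\rm H}/\sigma\ge((1-\eta)t)^{1/2}$. Let $\eta\to0$ and $t\to h^\diamond(a,b)$.

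### C.4. Regimes in which contamination dominates

Fix $r$, and let $J$ be uniform on $\{1,\dots,r\}$.

For HC, let $p_1=\dots=p_r=\varepsilon$, $p_{r+1}=1-r\varepsilon$ and $\theta=(p-\varepsilon e_J)/(1-\varepsilon)$. The data, iid with law $p$, are independent of $J$. The vector $v=e_J-\mathbf Ee_J$ is centered and has squared norm $1-1/r$. Therefore
$$
\mathbf E\,d_{\rm H}(\hat\theta,\theta)\ge\mathbf E\big\langle\hat\theta^{1/2}-\theta^{1/2},v\big\rangle=(1-1/r)\sqrt{\varepsilon/(1-\varepsilon)} .
$$

For AC, put $\varepsilon'=(1-\eta)\varepsilon$. Let $p$ have $r$ entries equal to $\varepsilon'$, then $r$ zeros, then one entry carrying the remaining mass. Set $\theta=p-\varepsilon'(e_J-e_{r+J})$. Take $\nu=1$ for $\mathbb L^2$ and $\nu=1/2$ for the Hellinger distance.

Let $y$ consist of the first $2r$ entries of the coordinatewise power $\hat\theta^{\nu}$, truncated at $(\varepsilon')^\nu$. The loss is at least $\|y-\theta^\nu_{\le2r}\|_2$, and this quantity is bounded by $\sqrt{2r}\,\varepsilon^\nu$. In the regimes considered, $n\varepsilon\to\infty$. By Lemma 4, we may thus assume, at a cost $o(\varepsilon^\nu)$, that the data are iid with law $p$ and independent of $J$.

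Let $v$ be the centered version of $(e_J-e_{r+J})/\sqrt2$, which has norm at most one. Then
$$
\mathbf E\|y-\theta^\nu_{\le2r}\|_2\ge\mathbf E\langle y-\theta^\nu_{\le2r},v\rangle=\sqrt2\,(1-1/r)(\varepsilon')^\nu .
$$
Letting $r\to\infty$ and $\eta\to0$ gives the required bounds $\sqrt\varepsilon$, $\sqrt{2\varepsilon}$ and $\sqrt2\varepsilon$.

### C.5. Intermediate models

For the upper bounds, it suffices to treat the oblivious model. The vector $V=\frac{1-\varepsilon}{n-|O|}\sum_{i\notin O}X_i$ satisfies (2), which is all that (4) and (5) require. For $\mathbb L^2$, write $\bar X-u$ as $n^{-1}\sum_{i\notin O}(X_i-\theta)$ plus an independent nonnegative vector of mass $\varepsilon$. This again gives $\mathbf E\|\bar X-u\|_2^2\le1/n+\varepsilon^2$.

For the lower bounds, it suffices to treat Huber's deterministic model. If $\varepsilon\sqrt n\to0$, use the bounds for $\varepsilon=0$. Otherwise, we may assume that $n\varepsilon\ge c\sqrt n$ for some $c>0$. Under HC at level $(1-\eta)\varepsilon$, Chernoff's bound gives $|O|\le n\varepsilon$ except with probability $e^{-c'\sqrt n}=o(n^{-1/2})$. Conditionally on such a set $O$, the data follow the deterministic model. The HC lower bounds therefore transfer, and we let $\eta\to0$. ∎

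## Appendix D. Bounds in deviation: proof of Theorem 3

We use the inequality of McDiarmid (1989): a function of $n$ independent variables that varies by at most $1/n$ in each of them exceeds its mean by more than $t_\delta$ with probability at most $\delta$.

The functions $S_\tau$ and $\rho_\tau$ are nondecreasing, and their sum is the identity. Adding a nonnegative vector $v$ to $V$ therefore decreases $\Gamma(V)$ by an amount in $[0,\|v\|_1]$. By (2), $\Gamma(V)$ varies by at most $1/n$ in each summand of $V$. The claim for HC follows from (4) and (5).

For AC, apply the same inequality to $d_{\rm TV}(\bar Y,\theta)$ and use (6). The radii are equivalent to $\omega^\diamond$ because $\omega^\diamond\asymp\sigma+\varepsilon\to0$. The converse is (7). ∎
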